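# Nearly Tight Inapproximability of Power Allocation with Small Impedance Loads in AC Networks with Bounded Voltage Drop

Claude

*Autonomous unpublished manuscript*

**Abstract**—Khonji, Chau and Elbassioni proved that selecting impedance loads in a capacitated electric network admits no bi-criteria approximation unless P=NP. Their proof needs a line whose capacity is far below a single demand. We determine how much hardness remains when every demand fits in every line. Consider $K$ loads and $n$ lines whose impedance phases lie in an interval of fixed length $\phi\in(0,\pi)$. Let $D$ be the electrical diameter, and let the loading $\eta$, which controls the relative voltage drop, be at most $\frac12\cos\frac\phi2$. Put $\gamma=\sin^2\frac\phi4$. Unless P=NP, no polynomial-time algorithm obtains a fraction $\alpha$ of the optimal utility with capacity violation $D^{\gamma-\epsilon}(1+\alpha\eta K)$. This holds for every $\alpha$ and every polynomial scaling of $K$ and $\eta$ with $D$, even with identical loads and two line impedances. A randomized algorithm achieves violation $O(D^{\gamma+\epsilon}(\log(n+K)+\alpha\eta K))$, so the bound is tight up to a factor $D^{2\epsilon}$ and a logarithm. In particular, for any fixed $\alpha$ and $\eta$, however small, connecting every load is already a nearly optimal algorithm in the worst case.

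**Keywords**—Algorithms, Smart Grid, No-Bottleneck Assumption, Discrepancy, Hardness Results.

## I. INTRODUCTION

When a grid cannot serve all of its customers, the operator must choose which ones to connect. The operator has no control over the routing, since Kirchhoff's laws determine the currents. In a meshed network, a line may stay within its rating only because the currents caused by different customers cancel.

Khonji, Chau and Elbassioni [1] used such cancellation to show that the resulting problem, NKP, has no $(\alpha,\beta)$-approximation for any $\alpha,\beta$ of polynomial length, unless P=NP. Here $\alpha$ is the fraction of the optimal utility obtained, and $\beta$ is the factor by which capacities may be exceeded. Their reduction uses a line whose capacity is more than $\beta$ times smaller than every demand. The *no-bottleneck assumption*, which is standard for unsplittable flows, excludes such lines. We ask how far their theorem extends to instances that satisfy it.

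We answer this question for AC networks with line-phase spread $\phi\in(0,\pi)$ and loading $\eta\le\frac12\cos\frac\phi2$. Up to factors $D^{\epsilon}$ and a logarithm, the least violation achievable in randomized polynomial time is, unless NP=RP,

$$\beta^*(\alpha)=D^{\sin^2(\phi/4)}\,(1+\alpha\eta K). \tag{1}$$

The parameters are defined in Sec. III. Each part of Eqn. (1) has its own cause.

- The term $1$ comes from the indivisibility of a load.
- The term $\alpha\eta K$ comes from the dependence of load currents on voltages. We use it to force a large group of small loads to act as one inelastic load. This term survives even if loads may be served fractionally.
- The power of $D$ comes from currents that circulate between lines of different phases. If lines range from resistive to inductive, then $\phi=\frac\pi2$ and the exponent is $(2-\sqrt2)/4$.

For the matching algorithm, the difficulty is that the rounding errors of many loads may be amplified at once. We control them by bounding every minor of the matrix that maps loads to line currents.

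Sec. II reviews earlier work and Sec. III sets up the model. Sec. IV proves the lower bound, and Sec. V proves the upper bound. Sec. VI lists the cases that remain open.

## II. RELATED WORK

For a single capacity constraint, the problem is the complex-demand knapsack problem of Yu and Chau [2], whose approximability depends on the angle between demands [1], [3]. The networked hardness result of [1] was carried over to optimal power flow in [4]. Approximation algorithms are known for radial networks and paths under further assumptions [4]–[6]. Bienstock and Verma [7] proved that AC power flow feasibility is strongly NP-hard. We know of no published bound on the violation needed in meshed AC networks under the no-bottleneck assumption. For comparison, when routes can be chosen freely, a single-source flow can be made unsplittable at the cost of one extra demand per edge [8].

Several of our tools are borrowed. The idea of testing an equation by a bridge against one valuable load is from [1]. Epstein [9] showed that passive RC networks can have gain above one, and our amplifier is a many-phase version of Gingell's polyphase network [10]. Lemma 5.2 is a graph form of a known inequality of Liskevich and Perelmuter [11]. Its hypothesis is the $p$-ellipticity condition of Carbonaro and Dragičević [12], which is closely related to earlier work of Cialdea and Maz'ya [13]. Our rounding uses the bit-by-bit method of Lovász, Spencer and Vesztergombi [14] and a discrepancy theorem of Jiang and Reis [15].

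## III. PROBLEM DEFINITIONS AND NOTATIONS

### A. Networked Model

A network is a connected graph with a set $E$ of $n$ lines, where parallel lines are allowed. Line $e$ has endpoints $a_e,b_e$, impedance $z_e$, admittance $y_e=1/z_e$ and capacity $C_e$. A generator holds node $o$ at voltage $V_G$. For a complex function $h$ on the nodes, let

$$\nabla_eh\triangleq h(a_e)-h(b_e),\qquad (Lh)(v)\triangleq\sum_{e=\{v,v'\}}y_e\big(h(v)-h(v')\big).$$

There are $K$ loads. As in the proof of [1, Theorem 5.1], a load is an impedance to ground that can be switched on or off. Load $k$ is attached to node $s_k$, has utility $u_k\ge0$, and has admittance $d_k/V_G$. Thus its demand $d_k\in\mathbb C$ is the current it would draw at the generator voltage. The problem is

$$\text{(NKP)}\qquad\max_{x\in\{0,1\}^K}\ u(x)\triangleq\sum_ku_kx_k$$

subject to $V(o)=V_G$ and

$$(LV)(v)+\sum_{k:s_k=v}x_kd_k\frac{V(v)}{V_G}=0\quad\text{for all }v\ne o, \tag{2}$$

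$$|I_e|\le C_e\quad\text{for all }e\in E,\qquad\text{where } I_e\triangleq-y_e\nabla_eV. \tag{3}$$

### B. Small Demands and Bounded Voltage Drop

We choose units so that $\min_e|z_e|=1$. The *electrical diameter* $D$ is the diameter of the graph under the lengths $|z_e|$. The *loading* is $\eta\triangleq KD/|V_G|$. For $\phi\in(0,\pi)$, put

$$\theta\triangleq\frac\phi2,\qquad c\triangleq\cos\theta,\qquad\gamma\triangleq\sin^2\frac\phi4=\frac{1-c}2 .$$

We write NKP$[\phi]$ for the instances that satisfy, for all $k$ and $e$,

$$|d_k|\le1\le C_e,\qquad|\arg z_e|\le\theta,\qquad\eta\le c/2 .$$

The first condition is the no-bottleneck assumption. Rotating $V_G$ and all $z_e$ by a common angle changes no current, so the second condition covers every phase interval of length $\phi$. The third bounds the voltage drop (Lemma 3.2).

### C. Approximation Algorithms

**Definition 3.1:** An $(\alpha,\beta)$-approximation is a polynomial-time algorithm whose output $x\in\{0,1\}^K$ satisfies $u(x)\ge\alpha\cdot\mathrm{OPT}$ and $|I_e|\le\beta C_e$ for all $e$.

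Constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on the parameters declared fixed.

### D. Basic Estimates

Let $\mathcal E(h)\triangleq\sum_e|y_e||\nabla_eh|^2$. Summation by parts gives

$$\sum_v(Lh)(v)f(v)=\sum_ey_e\,\nabla_eh\,\nabla_ef. \tag{4}$$

Using $\mathrm{Re}\,y_e\ge c|y_e|$, and Cauchy–Schwarz along a shortest path, we get

$$c\,\mathcal E(h)\le\Big|\sum_v(Lh)(v)\overline{h(v)}\Big|,\qquad|h(v)-h(v')|^2\le D\,\mathcal E(h). \tag{5}$$

Hence, for a nonempty node set $S$, there is exactly one function with prescribed values on $S$ and prescribed $Lh$ outside $S$. For $v\notin S$, let $G^S_v$ vanish on $S$ and satisfy $LG^S_v=\mathbf 1_v$ outside $S$. For $v\in S$, let $G_v^S=0$. By Eqn. (4), $G^S_v(v')=G^S_{v'}(v)$.

For $v\notin S$, let $\rho(v,S)\le D$ be the maximum of $|h(v)|^2/\mathcal E(h)$ over nonzero $h$ vanishing on $S$. This is the effective resistance when each line has resistance $|z_e|$. Eqn. (5) gives $c\,\mathcal E(G^S_v)\le|G^S_v(v)|$, and therefore

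$$|G^S_v(v)|\le\rho(v,S)/c,\qquad\|G^S_v\|_\infty\le D/c. \tag{6}$$

*Lemma 3.2:* In NKP$[\phi]$, Eqn. (2) has a unique solution for every $x$, and $|V(v)/V_G-1|\le2\eta/c$ at every node.

*Proof:* In terms of $U=V_G-V$, Eqn. (2) reads

$$U=\sum_kx_kd_k\Big(1-\frac{U(s_k)}{V_G}\Big)G^{\{o\}}_{s_k}. \tag{7}$$

By Eqn. (6), the right side is a contraction in the maximum norm with factor $\eta/c\le\frac12$. Its value at $U=0$ has norm at most $\eta|V_G|/c$. ■

## IV. HARDNESS OF POWER ALLOCATION WITH SMALL DEMANDS

*Theorem 4.1:* Fix $\phi\in(0,\pi)$, $\epsilon\in(0,\gamma)$, $\eta_0\in(0,c/2]$, and rationals $\kappa>0$ and $\nu\ge0$. Let $\alpha\in(0,1]$ be any function of $(D,K,\eta)$. Unless P=NP,

- NKP$[\phi]$ has no $\big(\alpha,\ D^{\gamma-\epsilon}(1+\alpha\eta K)\big)$-approximation, even on instances with $K=\Theta(D^\kappa)$, $\eta=\Theta(D^{-\nu})$ and $n=D^{O(1)}$.
- NKP$[\phi]$ has no $(\alpha,\ n^{\gamma-\epsilon})$-approximation, even when all capacities equal 1.

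Both claims hold when $\eta\le\eta_0$, all $d_k=1$, all $u_k\in\{0,1\}$, the line impedances take two values of modulus 1, and all numbers are written in unary. They hold for randomized algorithms unless NP=RP.

Put $g\triangleq\gamma-\epsilon/2$. For the rest of this section we decrease $\theta$ slightly, so that $\omega\triangleq e^{\mathbf i\theta}$ has rational coordinates and $\sin^2\frac\theta2>g$ still holds. We keep the notation $c=\cos\theta$.

The proof uses two gadgets. The first turns a small imbalance into a large overload. The second is nearly balanced only when the allocation encodes an exact cover or has small utility.

### A. The Amplifier

*Lemma 4.2:* For every large integer $R$, one can construct in time polynomial in $R$ a connected two-terminal network with at most $R$ lines, each of impedance $\omega$ or $\bar\omega$, with the following property. When a current $J$ passes between the terminals, the voltage across them has modulus at most $R|J|$, and some line carries a current of modulus $\Omega(R^g)|J|$.

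*Proof:* Let $P$ be a large integer, $\tau=\pi/P$ and $c_\pm=\cos(\theta\pm\tau)>0$. Note that $c_+c_-=c^2-\sin^2\tau\le c^2$. With $a=\tan\frac\theta2$, define

$$\lambda\triangleq e^{a\tau},\qquad\mu_0\triangleq\frac{c-c_+\lambda}{c_-/\lambda-c}.$$

We have $\ln(c_\pm/c)=\mp\tau\tan\theta-\tau^2/(2c^2)+O(\tau^3)$ and $\tan\theta-a=a/c$. So the numerator and denominator of $\mu_0$ are, respectively,

$$a\tau\pm\frac{1-a^2}{2c}\tau^2+O(\tau^3).$$

Hence $\ln\mu_0=\frac{1-a^2}{ca}\tau+O(\tau^2)$, and

$$\lim_{P\to\infty}\frac{\ln\lambda}{\ln\mu_0}=\frac{ca^2}{1-a^2}=\sin^2\frac\theta2>g .$$

Fix $P$ so large that $\lambda<c_-/c$, $\mu_0>1$ and $\lambda>\mu_0^g$. Fix a rational $\mu\ge\mu_0$ with $\lambda\ge\mu^g$. Let $r_0=1$ and $r_{\ell+1}=\lceil\mu r_\ell\rceil$, so that $r_\ell=\Theta(\mu^\ell)$.

Take nodes $(\ell,j)$ with $0\le\ell\le H$, $j\in\mathbb Z_{2P}$ and $j\equiv\ell\pmod 2$. For $\ell<H$, join $(\ell,j)$ to $(\ell+1,j\pm1)$ by a path of $r_\ell$ lines of admittance $e^{\pm\mathbf i\theta}$. The terminals are $s=(H,H)$ and $s'=(H,H+2)$. Choose the largest $H$ for which there are at most $cR$ lines. Then $\mu^H=\Omega(R)$, and the voltage bound follows from Eqn. (6).

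Consider the potential $h(\ell,j)=h_\ell e^{\mathbf i\tau j}$ with $h_0=1$, extended linearly along the paths. The current from $(\ell,j)$ to level $\ell+1$, and the current into $(\ell+1,j')$ from level $\ell$, are

$$\frac2{r_\ell}(ch_\ell-c_+h_{\ell+1})e^{\mathbf i\tau j}\quad\text{and}\quad\frac2{r_\ell}(c_-h_\ell-ch_{\ell+1})e^{\mathbf i\tau j'} .$$

Thus $Lh=0$ outside level 0 if we define the ratios $\lambda_\ell=h_{\ell+1}/h_\ell$ by

$$\lambda_{H-1}=\frac{c_-}c,\qquad\lambda_\ell=\frac{c_-}{c+\frac{r_\ell}{r_{\ell+1}}(c-c_+\lambda_{\ell+1})}.$$

Suppose $\lambda\le\lambda_{\ell+1}\le c_-/c$. Then $0\le c-c_+\lambda_{\ell+1}\le c-c_+\lambda$. Since $r_\ell/r_{\ell+1}\le1/\mu_0$, it follows that $\lambda\le\lambda_\ell\le c_-/c$. By downward induction this holds for all $\ell$. Therefore $h_H\ge\lambda^H=\Omega(R^g)$, and $|Lh|\le2$ on level 0.

Let $U$ be the potential of a unit current from $s$ to $s'$, and let $I_{\max}$ be the largest modulus of its line currents. Levels 0 and 1 form a cycle of $2P$ single lines, so $|U(0,j)-U(0,0)|\le PI_{\max}$. The values of $Lh$ sum to zero. By the symmetry of Eqn. (4),

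$$2h_H\sin\tau=|h(s)-h(s')|=\Big|\sum_j(Lh)(0,j)\big(U(0,j)-U(0,0)\big)\Big|\le2P^2I_{\max}.$$

Hence $I_{\max}=\Omega(R^g)$. ■

### B. The Conjugate Bridge

We reduce from exact cover by 3-sets (X3C), which is NP-complete [16]. The input is a set $X$ with triples $X_1,\dots,X_q\subseteq X$, and the question is whether some of the triples partition $X$. Add a triple $X_0$ of three new elements, and fix $i_0\in X_0$. Let $m\triangleq|X|+q+4$.

For positive integers $R,M,Q$ with $Q\ge1/c$, define

$$w\triangleq\frac{\omega}{2cQ},\qquad Z_0\triangleq2cRQ,\qquad Z_1\triangleq\frac{Z_0(1+w)}Q,\qquad Z_2\triangleq wZ_0 .$$

The instance $\mathcal I(R,M,Q)$ has generator voltage $V_G=MZ_0/3$, a node for each element of $X\cup X_0$, and a node $v_j$ for each triple $X_j$, $0\le j\le q$. They are connected as follows.

1. Each $i\in X$ is joined to $o$ by a *feeder*. This is a series connection of $R$ lines of impedance $\omega$, $R$ lines of impedance $\bar\omega$, and $R$ bundles of $Q$ parallel lines of impedance $\omega$. Its impedance is $2cR+R\omega/Q=Z_1$.
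2. For $j\ge1$, each $i\in X_j$ is joined to $v_j$ by a *link*, which is a path of $R$ lines of impedance $\omega$. Its impedance is $Z_2$.
3. The elements of $X_0$ have feeders, and links to $v_0$, with all impedances conjugated.
4. Each element $i\neq i_0$ is joined to $i_0$ by its own copy of the amplifier of Lemma 4.2.

Amplifier lines have capacity 1, and all other lines have capacity $M$. Each $v_j$ carries $M$ loads of demand 1. The loads at $v_0$ have utility 1, and the others have utility 0. The diameter does not depend on $M$ or $Q$, and $3R\le D\le8R$. All admittances have positive real part, so every allocation determines the voltages uniquely.

For an allocation, let $t_j\in[0,1]$ be the fraction of the loads at $v_j$ that are on. Define

$$f(t)\triangleq\frac{t(1+w)}{1+tw}.$$

Then $f(0)=0$ and $f(1)=1$. Since $\mathrm{Re}\,w>0$ and $|w|\le\frac12$, on $[0,1]$ we have $|f|\le1$, $|f'|\le\frac32$ and

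$$\mathrm{Im}f(t)=\frac{t(1-t)\,\mathrm{Im}\,w}{|1+tw|^2}\ge\frac{\tan\theta}{9Q}\min\{t,1-t\}. \tag{8}$$

Thus $f$ traces an arc above the real axis and $\bar f$ traces an arc below it. The two arcs meet only at their endpoints.

*Lemma 4.3:* (i) If an exact cover exists, then $\mathrm{OPT}=M$. (ii) For any allocation, let $J$ be the largest modulus of the current through an amplifier. If $\delta\triangleq84mJ/(cM)\le1$, then

$$\Big|\sum_{j:\,i\in X_j}f(t_j)-\overline{f(t_0)}\Big|\le\delta\quad\text{for all }i\in X. \tag{9}$$

*Proof:* Let $W_j$ be the mean voltage of the three elements of $X_j$. The connected loads at $v_j$ have total admittance $3t_j/Z_0$. For $j\ge1$, current balance at $v_j$ is therefore equivalent to $V(v_j)=W_j/(1+t_jw)$. The current from $i$ to $v_j$ is then

$$\frac{V(i)-W_j}{Z_2}+\frac{W_jt_j}{Z_0(1+t_jw)}.$$

Let $J_i$ be the total current from $i$ into amplifiers. Multiplied by $Z_1$, current balance at $i\in X$ reads

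$$V_G-V(i)=\sum_{j:\,i\in X_j}\Big[\frac{Z_1}{Z_2}\big(V(i)-W_j\big)+\frac{W_jf(t_j)}Q\Big]+Z_1J_i. \tag{10}$$

The same equations hold at $v_0$ and at $i\in X_0$, with $w,Z_1,Z_2,f$ conjugated.

(i) Set $t_j=1$ for $j=0$ and for the triples of the cover, and set $t_j=0$ otherwise. Give every element node and amplifier node the voltage $V_G/(1+1/Q)$. Then Eqn. (10) holds at every element, and the amplifiers carry no current. Each feeder and link carries at most $V_G/Z_0=M/3$. So the allocation is feasible, and it has the largest possible utility $M$.

(ii) By Lemma 4.2, every element voltage, and hence every $W_j$, is within $RJ$ of $V(i_0)$. Also $|Z_1|\le3R$ and $|Z_2|=R$. For $i\in X$, Eqn. (10) gives

$$\Big|V_G-V(i_0)-\frac{V(i_0)}Q\sum_{j:\,i\in X_j}f(t_j)\Big|\le(7q+4)RJ\le7mRJ .$$

At $i_0$, where $|J_{i_0}|\le mJ$, it gives

$$\Big|V_G-V(i_0)-\frac{V(i_0)}Q\overline{f(t_0)}\Big|\le(3m+7)RJ\le7mRJ .$$

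Since $\delta\le1$, we have $7mRJ\le V_G/2$, so the second inequality implies $|V(i_0)|\ge V_G/4$. Combining the two inequalities bounds the left side of Eqn. (9) by $56mRJQ/V_G=\delta$. ■

### C. Proof of Theorem 4.1

We may assume that $m$ exceeds any fixed constant. Let $R=m^b$ for a fixed integer $b\ge\max\{10/\epsilon,1/\kappa\}$, and let

$$M=\Big\lceil\frac{R^\kappa}{q+1}\Big\rceil,\qquad Q=\Big\lceil\frac{12(q+1)R^\nu}{c\,\eta_0}\Big\rceil .$$

We construct two instances. The instance $\mathcal I_1$ is $\mathcal I(R,1,MQ)$, padded with $(M-1)(q+1)$ loads of demand 1 and utility 0 at node $o$. These loads affect no line. The instance $\mathcal I_2$ is $\mathcal I(R,M,Q)$. Both have size polynomial in $R$, and they share the values

$$D=\Theta(R),\qquad K=M(q+1)=\Theta(D^\kappa),\qquad\eta=\frac{3(q+1)D}{2cRQ}=\Theta(D^{-\nu}),$$

with $\eta\le\eta_0$. In particular they share the value of $\alpha$.

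Run the supposed algorithm on both instances. Round each $t_j$ to a nearest integer $\hat t_j$, and accept if in either run the triples with $j\ge1$ and $\hat t_j=1$ partition $X$. A "no" instance is never accepted. Suppose that an exact cover exists. Amplifier lines have capacity 1, so Lemma 4.2 gives, in both runs,

$$J=O\big(R^{-g}D^{\gamma-\epsilon}(1+\alpha\eta K)\big)=O(m^{-5})\max\{1,\alpha\eta K\}.$$

*Case 1: $\alpha\eta K\le1$.* Consider $\mathcal I_1$. Every $t_j$ is 0 or 1, and $t_0=1$ because the utility is positive. Lemma 4.3 applies with $\delta=O(m^{-4})<1$. By Eqn. (9), each element is covered exactly once.

*Case 2: $\alpha\eta K>1$.* Consider $\mathcal I_2$, where Lemma 4.3(i) gives $t_0\ge\alpha$. Since $\eta K=O(m^2M/Q)$, Lemma 4.3(ii) applies with $\delta=O(\alpha/(m^2Q))$. Taking imaginary parts in Eqn. (9),

$$\mathrm{Im}f(t_0)+\sum_{j:\,i\in X_j}\mathrm{Im}f(t_j)\le\delta\quad\text{for all }i\in X .$$

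All terms are nonnegative, and every triple occurs for some $i$. By Eqn. (8),

$$|t_j-\hat t_j|\le\delta'\triangleq9Q\delta\cot\theta=O(\alpha/m^2)\quad\text{for }0\le j\le q .$$

For large $m$ we have $\delta'<\alpha\le t_0$, so $\hat t_0=1$. Using $|f'|\le\frac32$ in Eqn. (9),

$$\Big|\sum_{j:\,i\in X_j}\hat t_j-1\Big|\le\delta+\tfrac32m\delta'<1 .$$

Again each element is covered exactly once. This proves the first claim.

For the second claim, use $\mathcal I(R,1,Q)$ with $\nu=0$. All capacities equal 1, $\eta\le\eta_0$, and $n=O(mRQ)=O(m^2R)$. Since $\gamma<\frac12$, we get $J=O(n^{\gamma-\epsilon}R^{-g})=O(m^{-4})$. Then $\delta=O(m^{-3})$, and the argument of Case 1 applies.

The reduction verifies the cover before accepting, so a randomized algorithm would place X3C in RP. ■

### Discussion

Case 2 never uses the fact that $Mt_j$ is an integer. When $\alpha\eta K>1$, the lower bound therefore holds even for algorithms that may connect any fraction of a load.

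For $\phi\le\frac\pi2$ the construction needs no capacitors. After rotation by $\omega$, the lines have phases $0$ and $2\theta$, and the loads have phase $\theta$.

## V. A NEARLY MATCHING APPROXIMATION ALGORITHM

We return to $\theta=\phi/2$ and $c=\cos\theta$. The demands may now have arbitrary phases.

*Theorem 5.1:* Fix $\phi\in(0,\pi)$ and $\epsilon>0$. There is a randomized polynomial-time algorithm that, given an instance of NKP$[\phi]$ and a rational $\alpha\in(0,1]$, returns with high probability an $(\alpha,\beta)$-approximate allocation with

$$\beta=O\Big(D^{\gamma+\epsilon}\big(\log(n+K)+\alpha\eta K\big)\Big).$$

In this section, fix rationals $g',g$ with $\gamma<g'<g<\min\{\gamma+\epsilon,\frac12\}$. Let $F_p(z)\triangleq|z|^{p-2}z$, with $F_p(0)=0$.

### A. Currents in Grounded Networks

*Lemma 5.2:* Fix $p\in(1,\infty)$ with $|1-2/p|<c$. For every $h$,

$$\mathcal E(|h|^{p/2})=O(1)\cdot\Big|\sum_v(Lh)(v)\overline{F_p(h(v))}\Big| .$$

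*Proof:* Take a line $e$ with $\Delta=\nabla_eh\neq0$, and let $\zeta_t=h(b_e)+t\Delta$. Since $p>1$, both $F_p(\zeta_t)$ and $|\zeta_t|^{p/2}$ are absolutely continuous in $t$. Where $\zeta_t\ne0$,

$$\Delta\cdot\overline{\tfrac{d}{dt}F_p(\zeta_t)}=\frac p2|\zeta_t|^{p-2}\Big(|\Delta|^2+\big(1-\tfrac2p\big)\Delta^2\,\overline{\zeta_t}/\zeta_t\Big).$$

Multiplying by $y_e$ and integrating,

$$\mathrm{Re}\big(y_e\nabla_eh\,\overline{\nabla_eF_p(h)}\big)\ge\frac p2\Big(c-\big|1-\tfrac2p\big|\Big)|y_e||\Delta|^2\int_0^1|\zeta_t|^{p-2}dt .$$

By Cauchy–Schwarz, $(\nabla_e|h|^{p/2})^2\le\frac{p^2}4|\Delta|^2\int_0^1|\zeta_t|^{p-2}dt$. Summing over $e$ and applying Eqn. (4) completes the proof. ■

For any $\xi\in(\gamma,\frac12]$, the lemma applies to both $p=1/\xi$ and $p=1/(1-\xi)$, because then $|1-2/p|=1-2\xi<c$.

Let $A^S(e,v)\triangleq y_e\nabla_eG^S_v$. This is the current on $e$ when a unit current enters at $v$ and $S$ is grounded. For $T\subseteq E$, let $S(T)\triangleq\{o\}\cup\{a_e:e\in T\}$.

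*Lemma 5.3:* There is an integer $B=\Theta(D^g)$ such that, for every $T\subseteq E$ and every node $v$,

$$\sum_{e\in T}|A^{S(T)}(e,v)|^2\le B^2,\qquad\sum_{e\in T}|A^{S(T\setminus e)}(e,v)|^2\le B^2 .$$

*Proof:* Write $S=S(T)$.

*Step 1: the first sum.* Apply Lemma 5.2 to $h=G^S_v$ with $p=1/(1-g)<2$. Each $e\in T$ has $h(a_e)=0$, and $|y_e|\le1$. By Eqn. (6),

$$\sum_{e\in T}|A^S(e,v)|^p\le\sum_{e\in T}|y_e||h(b_e)|^p\le\mathcal E(|h|^{p/2})=O(|h(v)|^{p-1})=O(D^{p-1}).$$

The $\ell_2$ norm is at most the $\ell_p$ norm, and $(p-1)/p=g$. So the first sum is $O(D^{2g})$.

*Step 2: releasing one grounded node.* For $a\in S\setminus o$, let $\rho_a=\rho(a,S\setminus a)$. Let $\psi_a$ equal $\mathbf 1_a$ on $S$ and satisfy $L\psi_a=0$ outside $S$. By uniqueness, $G^{S\setminus a}_v-G^S_v=G^{S\setminus a}_v(a)\psi_a$ for every $v$. Taking $v=a$ and using symmetry shows that $G^{S\setminus a}_v(a)=G^{S\setminus a}_a(a)\psi_a(v)$. Hence $G^{S\setminus a}_v-G^S_v=\psi_a(v)G^{S\setminus a}_a$, and

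$$A^{S\setminus a}(e,v)=A^S(e,v)+A^{S\setminus a}(e,a)\,\psi_a(v). \tag{11}$$

We bound the two factors of the last term separately.

*Step 3: the first factor.* Suppose $a=a_e$. Put $G=G^{S\setminus a}_a$ and $h=G(a)-G$. Then $Lh$ is supported on $S$, and $h(a)=0$. On $S\setminus a$, the function $h$ equals $G(a)$ and the values of $Lh$ sum to 1. Lemma 5.2 with $p=1/(1-\xi)$ gives

$$|A^{S\setminus a}(e,a)|^p\le|y_e||h(b_e)|^p=O(|G(a)|^{p-1})=O(\rho_a^{p-1}).$$

Using both $\xi=g'$ and $\xi=\frac12$,

$$|A^{S\setminus a}(e,a)|^2=O\big(\min\{\rho_a^{2g'},\rho_a\}\big). \tag{12}$$

*Step 4: the second factor.* For $r>0$, let $S_r=\{a\in S\setminus o:\rho_a\ge r\}$. We claim that

$$\sum_{a\in S_r}|\psi_a(v)|^2=O\big((D/r)^{2g}\big). \tag{13}$$

By Kron reduction of the resistive network with conductances $|y_e|$ (see [17]), the least energy of an extension of $f:S\to\mathbb C$ has the form $\sum_{\{a,a'\}\subseteq S}k_{aa'}|f(a)-f(a')|^2$ with all $k_{aa'}\ge0$. Taking $f=\mathbf 1_a$ shows that $\sum_{a'}k_{aa'}=1/\rho_a$. So every $f$ supported on $S_r$ with $\|f\|_2\le1$ has an extension of energy at most $2/r$.

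Let $\chi$ be a unit vector supported on $S_r$, and let $h=\sum_a\chi_a\psi_a$. Since $Lh$ is supported on $S$, Eqn. (4) and Cauchy–Schwarz give, for each such $f$,

$$\Big|\sum_{a\in S}(Lh)(a)\overline{f(a)}\Big|\le\sqrt{2\mathcal E(h)/r}.$$

The choice $f=\chi$ and Eqn. (5) give $\mathcal E(h)\le2/(c^2r)$. For $p=1/g>2$, the choice $f=F_p(\chi)$ is also allowed, and Lemma 5.2 gives $\mathcal E(|h|^{p/2})=O(1/r)$. Since $h(o)=0$, Eqn. (5) yields $|h(v)|^p=O(D/r)$. Maximizing over $\chi$ proves Eqn. (13).

*Step 5: the second sum.* Lines with $S(T\setminus e)=S$ are covered by Step 1. The remaining lines have distinct endpoints $a_e\ne o$, and for them $S(T\setminus e)=S\setminus a_e$. Apply Eqn. (11), and group these lines by the integer $j$ with $2^j\le\rho_{a_e}<2^{j+1}$. By Step 1 and Eqns. (12) and (13), the second sum is at most

$$O(D^{2g})\Big(1+\sum_{j\in\mathbb Z}2^{-2gj}\min\{2^{2g'j},2^j\}\Big).$$

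The series converges because $g'<g<\frac12$. ■

### B. A Bound on All Minors

Define the $n\times K$ matrix $A$ by $A_{ek}\triangleq A^{\{o\}}(e,s_k)\,d_k$. Lemma 5.3 with $T=\{e\}$ gives $|A_{ek}|\le B$. Eqn. (7) and Lemma 3.2 then imply, for every allocation $x$,

$$|I_e-(Ax)_e|\le\frac{2B\eta}c\,\|x\|_1 . \tag{14}$$

Let $\Gamma$ be the real matrix consisting of the rows of $\mathrm{Re}\,A$, the rows of $\mathrm{Im}\,A$, and the row $(B,\dots,B)$.

*Lemma 5.4:* Every $t\times t$ submatrix $\Gamma'$ of $\Gamma$ satisfies $|\det\Gamma'|\le(15B)^t$.

*Proof:* Let $T_0$ be the set of lines that have a row in $\Gamma'$, and let $t_0=|T_0|\le t$. Fix $1\le j\le t$. We claim that some $T\subseteq T_0$ with $|T|\le j-1$ satisfies

$$\sum_{k}\sum_{e\in T_0}|A^{S(T)}(e,s_k)|^2\le2t^2B^2/j, \tag{15}$$

where $k$ ranges over the columns of $\Gamma'$. If $j>t_0$, take $T=T_0$ and use the first bound of Lemma 5.3.

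Otherwise, choose $T$ uniformly among the subsets of size $j-1$, and then choose $e$ uniformly in $T_0\setminus T$. Given $T\cup\{e\}$, the line $e$ is uniform among its $j$ members. So the second bound of Lemma 5.3 gives $\mathbb E|A^{S(T)}(e,s_k)|^2\le B^2/j$. The lines of $T$ contribute at most $B^2$ by the first bound. Each inner sum therefore has expectation at most $B^2+(t_0-j+1)B^2/j\le2tB^2/j$, which proves the claim.

By repeated use of Eqn. (11), $A^{\{o\}}-A^{S(T)}$ has complex rank at most $j-1$. The real and imaginary parts of its rows, also after scaling the columns by $d_k$, span a real space of dimension at most $2j-2$. The constant row of $\Gamma'$, if present, has squared norm $tB^2\le t^2B^2/j$. By Eqn. (15), $\Gamma'$ is thus within squared Frobenius distance $3t^2B^2/j$ of a matrix of rank at most $2j-2$.

Let $\sigma_1\ge\dots\ge\sigma_t$ be the singular values of $\Gamma'$. Whenever $3j-2\le t$, the Eckart–Young theorem gives

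$$j\,\sigma_{3j-2}^2\le\sum_{i\ge2j-1}\sigma_i^2\le3t^2B^2/j .$$

Taking $j=\lceil i/3\rceil$ yields $\sigma_i\le3\sqrt3\,tB/i$. Hence $|\det\Gamma'|\le(3\sqrt3B)^t\,t^t/t!\le(15B)^t$. ■

### C. Proof of Theorem 5.1

We use the following consequence of [15, Theorem 1.1]. Suppose that every $t\times t$ minor of a real $n_1\times n_2$ matrix $\Gamma$ has absolute value at most $\Lambda^t$, for all $t$. Then a randomized polynomial-time algorithm finds $\chi\in\{-1,1\}^{n_2}$ with $\|\Gamma\chi\|_\infty=O(\Lambda\log(n_1+n_2))$. Keeping the best of polynomially many runs makes the failure probability exponentially small.

First maximize $u(x)$ over $x\in[0,1]^K$, subject to the linear constraints

$$|\mathrm{Re}(Ax)_e|,\ |\mathrm{Im}(Ax)_e|\le C_e+2B\eta K/c\quad\text{for all }e .$$

Here $\eta/c$ is replaced by a rational upper bound within a factor of 2. By Eqn. (14), an optimal allocation is feasible for this program. So its solution $x^0$ has $u(x^0)\ge\mathrm{OPT}$.

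Next round each coordinate of $\alpha x^0$ up to a multiple of $2^{-r}$, where $r=\lceil\log_2K\rceil$. This changes each coordinate of $\Gamma x$ by at most $B$. Then, for $j=r,\dots,1$, do the following.

1. Apply the algorithm of [15] to the columns of $\Gamma$ whose coordinates are odd multiples of $2^{-j}$. By Lemma 5.4 we may take $\Lambda=15B$.
2. Negate $\chi$ if necessary, so that $\sum_ku_k\chi_k\ge0$.
3. Add $2^{-j}\chi$ to those coordinates. All coordinates are now multiples of $2^{-j+1}$ in $[0,1]$.

The result $\hat x\in\{0,1\}^K$ satisfies

$$u(\hat x)\ge\alpha\cdot\mathrm{OPT},\qquad\|\Gamma(\hat x-\alpha x^0)\|_\infty=O(B\log(n+K)).$$

The constant row gives $\|\hat x\|_1\le\alpha K+O(\log(n+K))$. By Eqn. (14), the true currents of $\hat x$ satisfy

$$|I_e|\le\sqrt2\,\alpha C_e+O\big(B(\log(n+K)+\alpha\eta K)\big).$$

Since $C_e\ge1$ and $B=O(D^{\gamma+\epsilon})$, the theorem follows. ■

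### Discussion

By Eqn. (14), connecting every load gives $|I_e|\le2BK$. This is a $(1,O(KD^{\gamma+\epsilon}))$-approximation. For constant $\alpha$ and $\nu=0$, Theorem 4.1 rules out violation $KD^{\gamma-2\epsilon}$ unless P=NP, however small $\eta_0$ is. So at a fixed loading, no efficient algorithm improves on this trivial guarantee by more than a factor $O(D^{3\epsilon})$. At the other extreme, when $\eta=O(1/K)$, giving up utility does not lower the exponent of the violation.

## VI. CONCLUSION AND FUTURE WORK

For line-phase spread $\phi\in(0,\pi)$ and loading $\eta\le\frac12\cos\frac\phi2$, the inapproximability result of [1] extends to no-bottleneck instances up to the violation in Eqn. (1). It extends no further, apart from factors $D^\epsilon$ and a logarithm.

We have not determined these lower-order factors. Our results also do not cover heavier loading or constant-power loads. Finally, the hard instances are not planar in general, and it would be useful to know whether Eqn. (1) remains the threshold on planar grids.
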